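# Asynchronous Federated Learning with Non-Convex Clients and Dependent Client Selection: Sharp Step Sizes and Rates under Partial Participation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forootani and Iervolino bound the gradient norm of asynchronous federated learning with non-convex, heterogeneous clients when the total step of a round is $O(1/L)$. Their error after $R$ rounds therefore contains a term $L\Delta/R$, where $\Delta$ is the initial gap, however many clients contribute to a round. We show that if $J$ of $C$ clients are drawn without replacement, the total step can be as large as order $C/(J\delta)$, subject only to a staleness condition on each update. Here $\delta\le 2L$ measures the dissimilarity of the client Hessians. For $J\le C/2$ and gradient heterogeneity $\nu^2$, the tuned error is that of delayed stochastic gradient descent plus
$$\frac JC\min\Big\{\nu^2,\frac{\delta\Delta}{R}\Big\}.$$
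This extra term is negligible when $J\le C^{2/3}$. The result follows from a theorem for general dependent client selection with history-dependent staleness, which also covers cool-down rules and Markov chains. We prove a lower bound for the same algorithm. Over an exponentially long range of horizons, it matches up to numerical constants when $\delta J\log C\le LC$, and up to a factor $\log C$ in one term otherwise.

**Impact Statement.** Existing non-convex theory for sampling without replacement shrinks the learning rate in proportion to the number of clients in a round. This paper identifies when that is unnecessary and how far the rate can be raised. No control variates or stored client gradients are needed.

**Index Terms.** Asynchronous federated learning, non-convex optimization, sampling without replacement, partial participation, lower bounds.

## I. Introduction

In federated learning, clients train a common model on data that they do not share. In asynchronous federated learning (AFL), a client may work on a model that the server has since changed. The updates then have two sources of bias. One is staleness. The other is the selection rule: if a client cannot be drawn twice in a round, the next client is not uniformly distributed given the past.

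Forootani and Iervolino [1] study this setting for $L$-smooth non-convex objectives. Each round uses $J$ of the $C$ clients, and each client takes $I$ local steps of size $\gamma$. Write $h=\gamma I$, $\tilde\gamma=hJ$, and $T=JR$ for the number of updates in $R$ rounds. Their bound on the squared gradient norm is, up to constants,
$$\frac{\Delta}{\tilde\gamma R}+\frac{hL\sigma^2}{I}+hL\nu^2\Big(1-\frac JC+hLJ\Big),\qquad \tilde\gamma\lesssim\frac1L. \tag{1}$$
Their Theorem 1 is the case $J=C$, and the general case appears in its proof. The restriction on $\tilde\gamma$ makes a whole round worth one gradient step. Staleness enters neither the bound nor the two lemmas on which it rests. We include staleness and relax the restriction.

### A. Literature Review

The closest results are those of Li and Lyu [2], [3], who prove (1) for sequential federated learning. They give lower bounds in the convex cases and note that non-convex lower bounds are missing. The non-convex analysis of random reshuffling in [4] has the same step-size restriction. Larger steps are allowed in [5], but its bound for reshuffling is at least of order $\nu^2$ once $\tilde\gamma L\ge1$. Liu [6] recently removed the restriction for convex components. Theorem 3 below shows that it cannot be removed altogether without convexity.

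Among asynchronous methods, FedBuff [7] is analyzed with uniformly distributed arrivals. The analysis in [8] dispatches clients with replacement and obtains a step size governed by the geometric mean of the concurrency and the largest delay. AsGrad [9] treats shuffled dispatch under bounded gradients, and its rate again contains $L\Delta/R$. As in [1] and [7], our sampling assumptions concern the order in which updates are applied. Control variates and gradient tables [10]–[13] can remove the dependence on $\nu$, but they change the algorithm and require per-client state.

Several ideas below come from earlier work. Blocks of length about $1/(hL)$ are from [5], and the counting of stale updates follows [8]. Comparing an iterate with one that is a mixing time older is standard for Markovian sampling [14], [15]. The view of sampling bias as a gap between used and unused clients is from [16]. Hard instances in which the iterate records past samples appear in [17], and quadratic lower bounds for shuffling appear in [18].

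### B. Contributions

- **Dependent selection (Theorem 1).** If a selection rule excludes at most a fraction $\omega$ of the clients and has memory $m$, its only restriction on the step size is $h\delta\omega m\lesssim1$.
- **A stronger form of (1) (Theorem 2).** The restriction $\tilde\gamma\lesssim1/L$ becomes $\tilde\gamma\lesssim C/(J\delta)$, together with a staleness condition. Since $\delta=2L$ is always admissible, the gain from partial participation needs no similarity assumption.
- **Necessity (Theorem 3).** Above this threshold, and above a constant multiple of $(\log C)/L$, all iterates can have squared gradient norm of order $\nu^2J/C$ for exponentially many rounds.
- **A sharp rate (Theorem 4).** For $J\le C/2$, we give matching upper and lower bounds on the worst-case error with the best constant step.

Section II collects the assumptions and Section III states the algorithm. Section IV proves the upper bounds and Section V the lower bounds. Section VI concludes. The Appendix computes the parameters of the selection rules.

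## II. Preliminaries

### A. Notation

There are $C\ge2$ clients with objectives $\mathcal L_c:\mathbb R^d\to\mathbb R$. Put
$$\mathcal L=\frac1C\sum_c\mathcal L_c,\qquad \zeta_c=\nabla\mathcal L_c-\nabla\mathcal L,$$
so that $\sum_c\zeta_c=0$. The server model after $t$ updates is $\theta_t$, and $\mathcal L(\theta_0)-\inf\mathcal L\le\Delta$. Update $t$ comes from client $c_t$ and has staleness $\tau_t$. The history before $c_t$ is drawn is $\mathcal F_t$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide numerical constants only.

### B. Facts on sampling and martingales

By Doob's inequality, vector martingale differences $\xi_i$ with second moments at most $v$ satisfy
$$\mathbb E\max_{j\le\ell}\Big\|\sum_{i\le j}\xi_i\Big\|^2\le4\ell v. \tag{2}$$

Let $z_1,\dots,z_C$ have sum zero and mean squared norm $v$, and let $\psi$ be a uniform permutation. Then $\mathbb E\langle z_{\psi_1},z_{\psi_2}\rangle=-v/(C-1)$. Hence, for real weights $w_i$,
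$$\mathbb E\Big\|\sum_iw_iz_{\psi_i}\Big\|^2=\frac{Cv}{C-1}\Big(\sum_iw_i^2-\frac1C\big(\sum_iw_i\big)^2\Big). \tag{3}$$

A hypergeometric variable $Y$ satisfies the Chernoff bound [19]
$$\Pr\big(Y\le(1-\epsilon)\mathbb EY\big)\le e^{-\epsilon^2\mathbb EY/2},\qquad 0<\epsilon<1. \tag{4}$$

### C. Definitions and main assumptions

**Assumption 1.** Each $\nabla\mathcal L_c$ is $L$-Lipschitz. We denote by $\delta\le2L$ a common Lipschitz constant of the $\zeta_c$.

**Assumption 2.** Given everything that precedes it, each stochastic gradient is unbiased and has variance at most $\sigma^2$.

**Assumption 3.** For all $\theta$, $\frac1C\sum_c\|\zeta_c(\theta)\|^2\le\nu^2$.

This is how $L$, $\sigma$ and $\nu$ are used in the proofs of [1]. Remark 1 treats the growth parameter $\beta$ that also appears there.

**Assumption 4.** The staleness $\tau_t\le\min\{t,\tau_{\max}\}$ is any function of the history and of $c_t$. For each $u$, at most $\tau_{\rm con}$ indices $t$ satisfy $t-\tau_t\le u<t$. We put $\tau=\sqrt{\tau_{\max}\tau_{\rm con}}$.

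One may always take $\tau_{\rm con}=\tau_{\max}$, so Assumption 4 requires no more than bounded staleness. In the upper bounds we may also assume $\tau\le T$.

**Definition 1.** A selection rule has *exclusion* $\omega\in[0,1]$ if
$$(1-\omega)\Pr(c_t=c\mid\mathcal F_t)\le1/C\qquad\text{for all }t,c. \tag{5}$$
It has *memory* $m$ and *variance factor* $\kappa\ge1$ if, for all $a\ge0$, $\ell\ge1$ and all fixed vectors $z_c$ with sum zero,
$$\mathbb E\Big[\max_{j\le\ell}\Big\|\sum_{t=a}^{a+j-1}z_{c_t}\Big\|^2\;\Big|\;\mathcal F_{(a-m)_+}\Big]\le\frac{\kappa\ell}{C}\sum_c\|z_c\|^2. \tag{6}$$

## III. Problem Formulation

We seek a point where $\nabla\mathcal L$ is small, using the following method.

> **Algorithm 1 (AFL).** For $t=0,\dots,T-1$:
> 1. Draw a client $c_t$ and set $y_{t,0}=\theta_{t-\tau_t}$.
> 2. For $i=0,\dots,I-1$, set $y_{t,i+1}=y_{t,i}-\gamma\mathbf q_{t,i}$, where $\mathbf q_{t,i}$ is a stochastic gradient of $\mathcal L_{c_t}$ at $y_{t,i}$.
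> 3. Set $\theta_{t+1}=\theta_t+y_{t,I}-y_{t,0}$.

The output is a uniformly chosen server model, so the error is
$$\mathrm{Err}=\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(\theta_t)\|^2.$$

Under *cohort sampling*, $T=JR$ and each round uses a fresh, uniformly random ordered sample of $J$ distinct clients. The pseudocode of [1] leaves the aggregation rule open. The recursion analyzed in its Lemmas 1 and 2 is Algorithm 1 with cohort sampling and $\tau_t=0$.

The Appendix verifies the following table. Each rule is independent of the gradient samples, and the last two start in stationarity.

| Selection rule | $\omega$ | $m$ | $\kappa$ |
|---|---|---|---|
| With replacement | $0$ | $0$ | $4$ |
| Cohort sampling | $J/C$ | $J$ | $O(1)$ |
| Cool-down: uniform outside the last $J\le C/3$ clients | $J/C$ | $J\lceil\log J/\log(C/J-1)\rceil$ | $O(1)$ |
| Ergodic Markov chain $P$ with uniform stationary law | $1$ | least $m$ with all entries of $P^m\le2/C$ | $O(1+t_{\rm rel})$ |

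Here $t_{\rm rel}$ is the norm of $(\mathrm{Id}-P)^{-1}$ on mean-zero vectors, as in [21].

## IV. Convergence Analysis

Fix an integer $1\le B\le T$. Partition $\{0,\dots,T-1\}$ into consecutive blocks $[a_k,a_{k+1})$ of lengths $\ell_k\in[B,2B]$. A block may be much shorter than a round. Put $w_k=\theta_{a_k}$, $g_k=\nabla\mathcal L(w_k)$, and
$$D_k=\max_{a_k\le t\le a_{k+1}}\|\theta_t-w_k\|^2,\qquad E_k=\sum_{t=a_k}^{a_{k+1}-1}\frac1I\sum_{i<I}\|y_{t,i}-w_k\|^2,\qquad Z_k=\sum_{t=a_k}^{a_{k+1}-1}\zeta_{c_t}(w_k).$$
Let $Z_k^*$ be the largest norm of an initial partial sum of $Z_k$. We use the averages
$$G=\frac1T\sum_k\ell_k\mathbb E\|g_k\|^2,\qquad D=\frac1T\sum_k\ell_k\mathbb ED_k,\qquad E=\frac1T\sum_k\mathbb EE_k,$$
$$\mu=\frac1T\sum_k\frac{\mathbb E\|\mathbb E[Z_k\mid\mathcal F_{a_k}]\|^2}{\ell_k},\qquad\rho=\frac1T\sum_k\mathbb E\|Z_k\|^2,\qquad\rho^*=\frac1T\sum_k\mathbb E(Z_k^*)^2.$$
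All are finite, because the gradients grow at most linearly. Also $B\mu\le\rho\le\rho^*$.

**Lemma 1 (Recursion bound).** If $hLB\le1/16$, then
$$G\le\frac{2\Delta}{hT}+4\mu+4hL\Big(\rho+\frac{\sigma^2}I\Big)+5L^2E.$$

*Proof.* For $t$ in block $k$, write
$$\mathbf q_{t,i}=g_k+\zeta_{c_t}(w_k)+\big[\nabla\mathcal L_{c_t}(y_{t,i})-\nabla\mathcal L_{c_t}(w_k)\big]+\big[\mathbf q_{t,i}-\nabla\mathcal L_{c_t}(y_{t,i})\big]. \tag{7}$$
Summing over the block gives $w_{k+1}-w_k=-h(\ell_kg_k+Z_k+P_k+N_k)$. Here $\|P_k\|^2\le\ell_kL^2E_k$, and $N_k$ is a martingale sum with second moment at most $\ell_k\sigma^2/I$.

Let $\mathbb E_k$ denote expectation given $\mathcal F_{a_k}$. Apply smoothness, and use $|\langle g_k,v\rangle|\le\ell_k\|g_k\|^2/8+2\|v\|^2/\ell_k$ for $v=\mathbb E_kZ_k$ and $v=P_k$. This gives
$$\begin{aligned}\mathbb E_k\mathcal L(w_{k+1})-\mathcal L(w_k)\le{}&-\tfrac34h\ell_k\|g_k\|^2+\frac{2h}{\ell_k}\|\mathbb E_kZ_k\|^2+2hL^2\mathbb E_kE_k\\&+2Lh^2\Big(\ell_k^2\|g_k\|^2+\mathbb E_k\|Z_k\|^2+\ell_kL^2\mathbb E_kE_k+\frac{\ell_k\sigma^2}I\Big).\end{aligned}$$
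Now use $2Lh\ell_k\le1/4$, take expectations, sum over $k$, and multiply by $2/(hT)$. ∎

**Lemma 2 (Drift bound).** There is a numerical constant $\eta_0\in(0,1/16]$ such that $B\ge\tau$ and $hLB\le\eta_0$ imply
$$D+E\lesssim h^2B\Big(BG+\rho^*+\frac{\sigma^2}I\Big), \tag{8}$$
$$\mathrm{Err}\le2G+2L^2D\lesssim\frac{\Delta}{hT}+\frac{hL\sigma^2}I+\mu+hL\rho+h^2L^2B\rho^*. \tag{9}$$

*Proof.* Sum (7) over initial segments of a block, and apply (2) to the noise. This gives
$$\mathbb ED_k\le4h^2\,\mathbb E\big[\ell_k^2\|g_k\|^2+(Z_k^*)^2+\ell_kL^2E_k+4\ell_k\sigma^2/I\big],$$
and therefore
$$D\lesssim h^2B\big(BG+\rho^*+BL^2E+\sigma^2/I\big). \tag{10}$$

Next we bound the effect of staleness. If $u$ lies in block $k'\le k$, the triangle and Cauchy–Schwarz inequalities give
$$\|\theta_u-w_k\|^2\le4(k-k'+1)\sum_{j=k'}^kD_j. \tag{11}$$
Apply this with $u=t-\tau_t$ and with $k=k(t)$, the block containing $t$. Put $n_t=k-k'+1$, and fix a block $j$.

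- At most $4B$ updates with $n_t\le2$ involve $D_j$, since they lie in block $j$ or $j+1$.
- An update with $n_t\ge3$ has $\tau_t>B$, so $n_t\le3\tau_{\max}/B$. If it involves $D_j$, its interval $[t-\tau_t,t]$ crosses one of the two boundaries of block $j$. There are at most $2\tau_{\rm con}$ such updates.

The sum of $n_t$ over all updates involving $D_j$ is thus at most $8B+6\tau^2/B\le14B$. On every sample path,
$$\sum_t\|\theta_{t-\tau_t}-w_{k(t)}\|^2\le56\sum_j\ell_jD_j.$$

For the local steps, (7) and $\|\zeta_{c_t}(w_k)\|\le2Z_k^*$ give
$$\mathbb E\|y_{t,i}-y_{t,0}\|^2\le4h^2\,\mathbb E\Big[\|g_k\|^2+4(Z_k^*)^2+\frac{L^2}I\sum_{i'<I}\|y_{t,i'}-w_k\|^2+\frac{\sigma^2}I\Big].$$
Consequently $E\lesssim D+h^2(G+B\rho^*+L^2E+\sigma^2/I)$. Combine this with (10). The coefficient of $E$ on the right is $O((hLB)^2)$, so it can be absorbed for small $\eta_0$. This proves (8).

Insert (8) into Lemma 1 and absorb $O((hLB)^2)G$ in the same way. This bounds $G$, and then $L^2D$, by the right side of (9). The first inequality in (9) follows from smoothness. ∎

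The next lemma is the source of the improvement. The selection bias may be as large as $\nu\sqrt\omega$, but as a function of the model it is only $O(\omega\delta)$-Lipschitz. The model must therefore travel far before it can create a large bias.

**Lemma 3 (Selection bound).** Under (5) and (6),
$$\rho^*\lesssim\kappa\nu^2+\omega^2\delta^2B(1+m/B)^2D. \tag{12}$$
Under (5) alone, with $\omega\le1/2$,
$$\rho^*\lesssim\nu^2+B\omega\nu^2. \tag{13}$$

*Proof.* Let $w_k'=\theta_{(a_k-m)_+}$, $r_k=\|w_k-w_k'\|$, and $d_c=\zeta_c(w_k)-\zeta_c(w_k')$. By (6), the partial sums of $\zeta_{c_t}(w_k')$ over block $k$ have expected squared maximum at most $\kappa\ell_k\nu^2$.

The vectors $d_c$ are $\mathcal F_{a_k}$-measurable and sum to zero. They have norm at most $\delta r_k$ and mean squared norm at most $4\nu^2$. If $\omega>1/2$, every partial sum of the $d_{c_t}$ has norm at most $\ell_k\delta r_k\le2\omega\ell_k\delta r_k$.

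Suppose $\omega\le1/2$, and let $p_t$ be the law of $c_t$ given $\mathcal F_t$. By (5), $p_t\le2/C$, and the uniform law equals $(1-\omega)p_t+\omega p_t'$ for some probability vector $p_t'$. Hence
$$\mathbb E[d_{c_t}\mid\mathcal F_t]=-\frac{\omega}{1-\omega}\sum_cp_t'(c)d_c, \tag{14}$$
which has norm at most $2\omega\delta r_k$. The centered terms have second moments at most $8\nu^2$, so (2) applies to them.

In both cases,
$$\mathbb E(Z_k^*)^2\lesssim\kappa\ell_k\nu^2+\omega^2\delta^2\ell_k^2\,\mathbb Er_k^2.$$
In the bound (11) for $r_k^2$, at most $m/B+2$ blocks occur, and each block occurs for at most $m/B+2$ values of $k$. Thus $\frac1T\sum_k\ell_k\mathbb Er_k^2\lesssim(1+m/B)^2D$, which proves (12).

For (13), use (14) with $\zeta_c(w_k)$ in place of $d_c$. Since $\omega p_t'\le1/C$, Jensen's inequality bounds the squared norm of the conditional mean by $4\omega\nu^2$. Apply (2) to the centered terms. ∎

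### A. Tuning the learning rate

**Theorem 1 (Dependent selection).** There is a numerical constant $\eta>0$ with the following property. Let Assumptions 1–4 hold, and let $hL(1+\tau)\le\eta$.

(a) If (5) and (6) hold and $h\delta\omega m\le\eta$, then
$$\mathrm{Err}\lesssim\frac{\Delta}{hT}+hL\Big(\frac{\sigma^2}I+\kappa\nu^2\Big).$$

(b) If (5) holds with $\omega\le1/2$, then, with no condition on the memory,
$$\mathrm{Err}\lesssim\frac{\Delta}{hT}+hL\Big(\frac{\sigma^2}I+\nu^2\Big)+\omega\nu^2.$$

*Proof.* Take $\eta\le\eta_0$ and $B=\lfloor\eta/(hL)\rfloor$. Then $B\ge\max\{1,\tau\}$ and $1/B\le2hL/\eta$.

Assume first that $B\le T$, and put $Q=(\rho^*+\sigma^2/I)/B$. Since $hL\le1/B$, Lemma 2 gives
$$\mathrm{Err}+G\lesssim\frac{\Delta}{hT}+Q,\qquad D\lesssim h^2B^2(G+Q),$$
with constants independent of $\eta$. By (12),
$$Q\lesssim\frac{\kappa\nu^2+\sigma^2/I}{B}+\big[h\delta\omega(B+m)\big]^2\Big(\frac{\Delta}{hT}+Q\Big).$$
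The quantity in square brackets is at most $3\eta$. Fix $\eta$ small enough to absorb $Q$. This proves (a). For (b), bound $Q$ by (13).

If $T<B$, use a single block of length $T$. Then $G=\|\nabla\mathcal L(\theta_0)\|^2\le2L\Delta$, and (8) gives
$$\mathrm{Err}\lesssim L\Delta+hL(\rho^*+\sigma^2/I). \tag{15}$$
Since $hLT\le1$, (a) follows from (6) with $a=0$, and (b) follows from (13). ∎

For a Markov chain, part (a) puts the relaxation time in the noise term, where the bound of [15] has the mixing time. We now specialize to the setting of [1].

**Theorem 2 (Cohort sampling).** Let Assumptions 1–4 hold, let $hL(1+\tau)\le\eta$, and put
$$\chi=\min\{1,\;1-J/C+hL(J+\tau)\}.$$

(a) If $\tilde\gamma\delta\le\eta C/J$, then
$$\mathrm{Err}\lesssim\frac{\Delta}{\tilde\gamma R}+\frac{hL\sigma^2}I+hL\chi\nu^2.$$

(b) If $J\le C/2$, then, with no further condition on $\tilde\gamma$,
$$\mathrm{Err}\lesssim\frac{\Delta}{\tilde\gamma R}+hL\Big(\frac{\sigma^2}I+\nu^2\Big)+\frac JC\nu^2.$$
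The last term can be deleted if $\delta J^3\le2LC^2$, and in particular if $J\le C^{2/3}$.

*Proof.* If $hL(J+\tau)>\eta$, then $\chi\ge\eta$, and (a) is Theorem 1(a) with $\omega=J/C$, $m=J$ and $\kappa=O(1)$.

Otherwise take $B=J\lceil\max\{1,\tau\}/J\rceil\le\min\{T,J+\tau\}$, and let every block consist of whole rounds. The clients in a block are then independent of the preceding history. Thus $\mu=0$. Moreover $\rho\le2(1-J/C)\nu^2$ by (3), and $\rho^*\lesssim\nu^2$ by the Appendix. Now (9) gives (a).

The bound in (b) is Theorem 1(b). Suppose that $\delta J^3\le2LC^2$. Either (a) applies, or $hL>\eta LC/(\delta J^2)\ge\eta J/(2C)$. In the second case $\nu^2J/C\lesssim hL\nu^2$. ∎

Choose $h$ as large as the conditions of Theorem 2(a) allow, subject to no error term exceeding $\Delta/(hT)$. For every $J\le C$, this gives
$$\mathrm{Err}\lesssim\frac{L\Delta(1+\tau)}{JR}+\frac JC\,\frac{\delta\Delta}{R}+\sqrt{\frac{L\Delta\big(\sigma^2/I+(1-J/C)\nu^2\big)}{JR}}+\Big(\frac{L\Delta\nu\sqrt{J+\tau}}{JR}\Big)^{2/3}. \tag{16}$$
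Tuning (1) gives (16) with $\tau=0$, but with $L\Delta/R$ in place of the first two terms.

**Remark 1.** If $\tau=0$ and $\tilde\gamma L\le\eta$, the blocks can be single rounds. Then $G$ is the average over the models at the starts of rounds, and (9) recovers (1) for those models.

One may also weaken the right side of Assumption 3 to $\nu^2+\beta^2\|\nabla\mathcal L(\theta)\|^2$, as in [2], [3]. The assumption is used only at $w_k$ and $w_k'$, and each block contains $w_k'$ for $O(1+m/B)$ values of $k$. After averaging, $\nu^2$ is therefore replaced by $\nu^2+O(\beta^2(1+m/B)(G+L^2D))$. The new term is absorbed in Theorems 1(a) and 2(a) if $hL\kappa\beta^2(1+hLm)$ is below a numerical constant. For cohorts, the step-size condition of [1] implies this, up to constants.

## V. Worst-Case Examples

Throughout this section we use cohort sampling.

### A. An instance above the threshold

**Theorem 3.** There is a numerical constant $A\ge2$ with the following property. Let $\nu,\Delta>0$ and $\delta\le2L$, and suppose that
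$$J^2\ge AC,\qquad\tilde\gamma\delta\ge AC/J,\qquad\tilde\gamma L\ge A\log C.$$
For all $I$ and $R$, there are objectives satisfying Assumptions 1 and 3, with initial gap at most $\Delta$, on which Algorithm 1 with exact gradients and no staleness satisfies
$$\min_{t\le T}\|\nabla\mathcal L(\theta_t)\|^2\ge\frac1A\min\Big\{\frac JC\nu^2,\frac{\Delta}{\tilde\gamma}\Big\}$$
with probability at least $1-Re^{-J^2/(AC)}$. If $J=C$, this holds for every sequence of permutations.

The instance works in cycles of ten rounds. The model records the early clients of the first round and amplifies that record. It then crosses a region in which only those clients' objectives increase. They cannot be drawn again in that round, so the global objective rises unopposed. The remaining rounds remove the resulting differences between the client objectives.

*Proof.* Symbols introduced in this proof are local to it. Since $J\ge A$, we may assume that $J$ is large.

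**Step 1: Normalization.** We construct functions $F_c$, with mean $F$, for the step size $\gamma=1/(JI)$ and initial point $0$. They will have four properties:

1. $\nabla F_c$ is $O(\log C+C/J)$-Lipschitz, and $\nabla F_c-\nabla F$ is $O(C/J)$-Lipschitz.
2. $\frac1C\sum_c\|\nabla F_c-\nabla F\|^2\lesssim C/J$ everywhere.
3. $F(0)-\inf F\lesssim1$.
4. With the stated probability, $\|\nabla F\|\ge1$ at every iterate.

Then set $\mathcal L_c(\theta)=\varepsilon^2\tilde\gamma F_c(\theta/(\varepsilon\tilde\gamma))$. A run on $\mathcal L_c$ with step $\tilde\gamma/(JI)$ is a rescaled run on $F_c$ with step $1/(JI)$. Gradients are multiplied by $\varepsilon$, their Lipschitz constants by $1/\tilde\gamma$, and the gap by $\varepsilon^2\tilde\gamma$. For large $A$, the theorem follows with $\varepsilon^2=A^{-1}\min\{\nu^2J/C,\Delta/\tilde\gamma\}$.

From now on each gradient step takes time $\gamma$, so a round takes time one.

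**Step 2: One cycle.** Call a function *tame* if its value, its gradient and the Lipschitz constant of its gradient are bounded by numerical constants, in any dimension. Fix a smooth nondecreasing function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $s_{[u,v]}$ be its affine rescaling that rises on $[u,v]$.

One model coordinate is written as $Vx$, where $V$ is a constant. We call $x$ the *clock*. A gradient step changes it by $-\gamma V^{-2}\partial_xF_c$. A cycle also has a scalar $z$ and registers $X_j\in(\mathbb R^C)^{\otimes2^j}$ for $0\le j\le K$. The integers $K\lesssim\log J$ and $k\in[J/5,J/3]$ are chosen in Step 3. The ingredients are as follows.

*Recording.* Let $a(x)=\sin^2(4\pi x)$ on $[0,1/4]$, and $a=0$ elsewhere.

*Amplifying.* Put $r_j=2^{j-K}$ and $d_j=(r_j+1/K)/12$. Place consecutive intervals of lengths $d_1,\dots,d_K$ in $[1/4,1/2]$. Let $b_j$ be a smooth function supported in the $j$th interval, with $0\le b_j\le10/d_j$ and $b_j=10/d_j$ on its middle half. We can take $|b_j'|\lesssim d_j^{-2}$ and $|b_j''|\lesssim d_j^{-3}$. Define the tame maps
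$$N(X)=s_{[1/4,1/2]}(\|X\|)\frac{X}{\|X\|},\qquad\Phi(X,Y)=\frac{\langle N(X)\otimes N(X),Y\rangle}{\sqrt{1+\|Y\|^2}},$$
with $N(0)=0$.

*Reading.* The coordinates of $X_K$ are indexed by words of length $2^K$ whose letters are clients. For a set $S$ of $k$ clients, let $\Pi_S$ project onto the words whose set of letters is exactly $S$. Put
$$\Lambda_c(X_K)=\frac Ck\sum_{S\ni c}s_{[0.6,0.7]}\big(\|\Pi_SN(X_K)\|^2\big).$$
The projections are mutually orthogonal and $\|N\|\le1$, so summands for different $S$ have disjoint supports. Thus $(k/C)\Lambda_c$ is tame. At any point, at most $k$ of the $\Lambda_c$ have a nonzero value or gradient.

*Resetting.* Let $U\ge0$ be tame, with $-1\le U'\le0$ everywhere and $U'=-1$ on $[0,3]$. For constants $M$ and $w\le1/2$, put
$$p(z)=\frac M{w^2}\big(w-|z-2|\big)_+,\qquad\Psi(z)=\int_z^\infty p.$$
Then $\Psi=M$ for $z\le3/2$ and $\Psi=0$ for $z\ge5/2$. Finally, let $\varphi=s_{[0.7,0.8]}-s_{[8,9]}$.

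During one cycle, client $c$ has objective $-V^2x+H_c$, where
$$\begin{aligned}H_c(x,X,z)={}&-a(x)\sin X_{0,c}-\sum_{j=1}^Kb_j(x)\,r_j^2\,\Phi\Big(\frac{X_{j-1}}{r_{j-1}},\frac{X_j}{r_j}\Big)+s_{[0.5,0.6]}(x)U(z)\\&+Ms_{[0.7,0.8]}(x)+\varphi(x)\big(\Lambda_c(X_K)-1\big)\Psi(z).\end{aligned} \tag{17}$$

We have $r_j\le12d_j$ and $1/d_j\le12K$, and at most one $b_j$ is active at a time. The first line of (17) therefore has bounded value and gradient, and its gradient is $O(K)$-Lipschitz. Choose a numerical $V\ge2$ such that its $x$-derivative is at most $V^2/100$ in absolute value, whatever $K$ is. Put $M=11V^2$, and choose a numerical $w\le1/2$ with
$$4w\log(2M/w)<1. \tag{18}$$

The clock moves at a speed in $[0.99,1.01]$ as long as the second line of (17) has zero $x$-derivative for the active client. This is automatic outside $(0.7,0.8)\cup(8,9)$. We check it on those two intervals in Steps 5 and 6.

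**Step 3: Recording.** While $x<1/4$, the active client changes only the clock and its own coordinate of $X_0$, which starts at zero. The recursion does not depend on the client's identity, on $K$, or on $k$. Hence the client in position $j$ of the round leaves a deterministic value $\alpha_j\in[0,1/J]$. Also $\alpha_j=0$ for $j>J/3$.

If all the steps of a client start with $x\in[1/J,\,1/4-1/J]$, then $a(x)\ge64/J^2$ at each of them, and $\alpha_j\ge J^{-3}$. At least $J/5$ positions are of this kind. Any other position with $\alpha_j>0$ starts with $x<1/J$ or with $x\in(1/4-2.01/J,\,1/4)$. Starting values are at least $0.99/J$ apart, so there are at most five such positions.

Put $\pi_j=\alpha_j^2/\|\alpha\|^2$. Since $\|\alpha\|^2\le1/J$, all but at most five of the positive $\pi_j$ are at least $J^{-5}$. For one of the six values $\vartheta\in\{J^{-6},J^{-8},\dots,J^{-16}\}$, the interval $(\vartheta/J^2,\vartheta]$ therefore contains no $\pi_j$.

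Let $k$ be the number of positions with $\pi_j>\vartheta$, and let $S$ be the random set of clients in those positions. Choose $K$ with $J/\vartheta\le2^K<2J/\vartheta$. Then
$$J/5\le k\le J/3,\qquad K\lesssim\log J,\qquad\|X_0\|\ge J^{-3}\ge r_0.$$

**Step 4: Amplifying.** Put $u_0=X_0/\|X_0\|$ and $u_j=u_{j-1}\otimes u_{j-1}$. If $X=\lambda u_{j-1}$ with $\lambda\ge1$ and $Y=yu_j$, then
$$\Phi=\frac{y}{\sqrt{1+y^2}},\qquad\nabla_X\Phi=0,\qquad\nabla_Y\Phi=(1+y^2)^{-3/2}u_j.$$
The middle identity holds because $\langle N(\cdot),u_{j-1}\rangle^2$ is maximal at $X$.

Assume inductively that $X_{j-1}/r_{j-1}$ has this form. While the clock crosses the $j$th interval, $X_{j-1}$ stays fixed and $X_j=r_jyu_j$. Here $y$ starts at zero and obeys
$$y\leftarrow y+\gamma b_j(x)(1+y^2)^{-3/2}.$$
Since $\gamma\le1/J$ and $d_j\gtrsim1/\log J$, the clock spends time at least $d_j/3$ in the middle half of the interval. As $(10/3)2^{-3/2}>1$, the value of $y$ reaches $1$. This completes the induction. The paths of $x$ and $y$ are deterministic.

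Once $x\ge1/2$, we have $N(X_K)=u_0^{\otimes2^K}$. So $\|\Pi_SN(X_K)\|^2$ is the probability that $2^K$ independent draws from the law $(u_{0,c}^2)_c$ produce exactly the set $S$. By the choice of $\vartheta$ and $K$, this probability is at least
$$1-Je^{-J}-10/J>0.7.$$
Thus $\Lambda_c=(C/k)\mathbf 1\{c\in S\}$ in a neighborhood of $X_K$. The registers do not move again.

**Step 5: Raising the objective.** When $x\ge1/2$ in the first round, the active client has position greater than $J/3$. It is not in $S$, so $\Lambda_c=0$. The scalar $z$ increases at speed at most one, so it stays in $[0,1]$, where $\Psi=M$. For the active client, the second line of (17) therefore vanishes near the iterate. The round ends at a deterministic clock value in $[0.99,1.01]$.

**Step 6: Resetting.** During rounds 2 to 7, the clock has speed one and $\varphi=1$. For $z\in[0,3]$,
$$z\leftarrow z+\gamma\big[1+(\Lambda_c-1)p(z)\big].$$

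Let $[z_-,z_+]=\{p\ge1/2\}$, so that $z_-<2<z_+$. Elsewhere in $[0,3]$, every client increases $z$ at speed at least $1/2$. Beyond $3$, $z$ does not decrease. On $[z_-,z_+]$ we have $p(z)\le1/2+(M/w^2)(z-z_-)$. Since $\gamma M/w^2\le1$, $z$ cannot fall below $z_-$ after reaching it. In particular $z\ge z_-$ at the end of round 5.

Put $\epsilon=w/(6M)$. Call the cycle *good* if the average of $\Lambda_c$ over the cohort of round 6 is at least $1-\epsilon$. The number of members of $S$ in that cohort is hypergeometric with mean $Jk/C$. By (4), the cycle fails to be good with conditional probability at most $e^{-\epsilon^2J^2/(10C)}$. If $J=C$, it is always good.

We claim that $z>z_+$ at the end of round 6 of a good cycle. Otherwise $z$ stays in $[z_-,z_+]$ throughout that round. On this interval put $q(z)=\int_{z_-}^z1/p$. Its derivative is Lipschitz and at least $w/M=6\epsilon$, and
$$q(z_+)=\frac{2w^2}{M}\log\frac{2M}w<3\epsilon$$
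by (18). By Taylor's formula, each step increases $q$ by at least
$$\gamma(6\epsilon+\Lambda_c-1)-O\big(\gamma^2(1+\Lambda_c)^2\big).$$
Since $\gamma(1+\Lambda_c)\le6C/J^2\le6/A$, the error term is at most $\gamma\epsilon(1+\Lambda_c)$ for large $A$. Over the round, $q$ increases by at least $5\epsilon-1+(1-\epsilon)^2\ge3\epsilon$. This is a contradiction.

It follows that $z\ge5/2$ from the end of round 7 onward. Then $\Psi(z)=\Psi'(z)=0$, so switching off $\varphi$ has no effect on the steps. A good cycle ends, after ten rounds, at a deterministic clock value $P\in[9.99,10.01]$.

**Step 7: Repeating the cycle.** Give each cycle its own variables $X^{(r)},z^{(r)}$, and define
$$F_c=-V^2x+\sum_{r=0}^{R-1}H_c\big(x-rP,X^{(r)},z^{(r)}\big)+M\sum_{r\ge R}s_{[0.7,0.8]}(x-rP).$$
Note that $H_c=0$ for $x\le0$ and $H_c=M+U(z)$ for $x\ge9$. At any point, at most one cycle is between these two states. After a good cycle, the next one starts at a round boundary with all its variables equal to zero.

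The client-dependent terms in (17) are $-a\sin X_{0,c}$ and $\varphi\Lambda_c\Psi$. The bounds of Step 2 give Property 1. They also bound the mean squared gradient of these terms by $O(1+(k/C)(C/k)^2)=O(C/J)$, which gives Property 2. Each completed cycle contributes at least $M\ge V^2P$, and the mean of the active one is bounded. This gives Property 3.

Suppose that all cycles are good, and measure $x$ from the start of the current cycle. The last term of (17) contributes nothing to $\nabla F$ along the trajectory. Indeed, $\varphi=0$ for $x\le0.7$, and the mean of the $\Lambda_c$ is locally equal to one for $x\ge1/2$. If $x\notin(0.7,0.8)$, the derivative of $F$ in the coordinate $Vx$ has magnitude at least $0.99V\ge1$. If $x\in(0.7,0.8)$, then $\partial_zF=U'(z)=-1$. A union bound over the cycles gives Property 4. ∎

### B. The sharp rate

Let $J\le C/2$, and let $\tau_{\max}=\tau_{\rm con}=\tau$ be an integer. Define
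$$W=\inf_{\gamma>0}\ \sup\ \mathrm{Err},$$
where the supremum is over all dimensions, objectives, stochastic gradients and delays satisfying Assumptions 1–4 with initial gap at most $\Delta$. Put
$$\mathcal R(\delta)=\min\Bigg\{L\Delta,\ \ \frac{L\Delta(1+\tau)}{JR}+\sqrt{\frac{L\Delta(\sigma^2/I+\nu^2)}{JR}}+\frac JC\min\Big\{\nu^2,\frac{\delta\Delta}R\Big\}\Bigg\}.$$

**Theorem 4.** We have $W\lesssim\mathcal R(\delta)$. Suppose in addition that either $J\le C^{2/3}$ or $J^3/C^2\le R\le\frac12e^{J^2/(AC)}$. Then
$$W\gtrsim\mathcal R(\delta'),\qquad\delta'=\min\Big\{\delta,\frac{LC}{J\log C}\Big\}.$$
In particular, under this condition $W\asymp\mathcal R(\delta)$ whenever $\delta J\log C\le LC$.

*Proof.* For the upper bound, put
$$h_1=\min\Big\{\frac{\eta}{L(1+\tau)},\ \sqrt{\frac{\Delta}{LT(\sigma^2/I+\nu^2)}}\Big\}.$$
Take the best of three choices: Theorem 2(b) with $h=h_1$, Theorem 2(a) with $h=\min\{h_1,\eta C/(\delta J^2)\}$, and (15) with $h\to0$.

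For the lower bound, fix $\gamma$ and let $W_\gamma$ be the supremum of $\mathrm{Err}$. We first use four one-dimensional examples. Unless stated otherwise, all clients have objective $\lambda\theta^2/2$, the initial gap is $\Delta$, and there is no noise or staleness.

*Staleness.* Take $\lambda=L$ and $n=\min\{\tau,T-1\}$, and let updates $0,\dots,n$ start from $\theta_0$. Then $\theta_t=(1-tb)\theta_0$ for $t\le n$, where $b=1-(1-\gamma L)^I$. Minimizing over $b$ shows that $\sum_{t=0}^n(1-tb)^2\ge(n+1)/4$. Hence
$$W_\gamma\gtrsim L\Delta\min\{1,(1+\tau)/T\}.$$

*Optimization.* For $\lambda=\min\{L,1/(2hT)\}$, we have $|\theta_t|\ge|\theta_0|/2$ throughout. Thus $W_\gamma\gtrsim\min\{L\Delta,\Delta/(hT)\}$. If $\gamma L\ge2$, the choice $\lambda=L$ gives $W_\gamma\ge2L\Delta$. We may therefore assume that $T\ge2$, $hLT\ge1$ and $\gamma L<2$.

*Noise.* Take $\lambda=L/4$ and $\theta_0=0$, and add independent symmetric noise $\pm\sigma$ to the gradients. Summing a geometric series gives
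$$\mathbb E(\lambda\theta_t)^2\ge\tfrac12\gamma\lambda\sigma^2(1-e^{-2h\lambda t}).$$
Averaging over $t\ge T/3$ yields $W_\gamma\gtrsim hL\sigma^2/I$.

*Heterogeneity.* Take $\theta_0=0$ and $\mathcal L_c=\lambda\theta^2/2-z_c\theta$, where $\lambda=\min\{L,1/(2h)\}$ and the $z_c$ have mean zero and mean square $\nu^2$. With $q=(1-\gamma\lambda)^I$,
$$\lambda\theta_{t+1}=q\lambda\theta_t+(1-q)z_{c_t},\qquad 1-q\ge h\lambda/2.$$
Rounds are independent. Within a round, (3) is at least $\frac12\nu^2\sum_iw_i^2$, because at most $C/2$ weights are nonzero. Thus $\mathbb E(\lambda\theta_t)^2\ge\frac14\nu^2(1-q)(1-q^{2t})$, and $W_\gamma\gtrsim\nu^2\min\{1,hL\}$.

By the arithmetic–geometric mean inequality, these four bounds give the staleness term and the square-root term of $\mathcal R$.

It remains to obtain $\frac JC\min\{\nu^2,\delta'\Delta/R\}$. If $hL\ge J/C$, the heterogeneity example gives it. If $\tilde\gamma\delta'\le AC/J$, the optimization example gives it. Otherwise
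$$\frac{AC}{\delta'J^2}<h<\frac{J}{CL}.$$
As $\delta'\le2L$, this forces $J^3>AC^2/2$. Hence $J>C^{2/3}$ and $J^2\ge AC$. The definition of $\delta'$ also gives $\tilde\gamma L\ge A\log C$. Theorem 3 therefore applies with $\delta'$, and its conclusion holds with probability at least $1/2$. Finally, $R\ge J^3/C^2$ gives
$$\frac{\Delta}{\tilde\gamma}>\frac{L\Delta C}{J^2}\ge\frac JC\,\frac{\delta'\Delta}{2R}.$$
This completes the proof. ∎

For example, let $\delta=2L$, $\sigma=\tau=0$, $J\le C/(2\log C)$ and $\nu^2=L\Delta/R$, with $J$ and $R$ as in Theorem 4. The bound (1) guarantees only an error of order $\nu^2$. The true worst-case error has order
$$\nu^2\Big(\frac1{\sqrt J}+\frac JC\Big).$$
By Theorem 1, sampling with replacement attains $O(\nu^2/\sqrt J)$ with the same number of updates. Cohort sampling matches this up to $J\asymp C^{2/3}$ and is worse beyond it.

## VI. Conclusion

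For non-convex AFL, the step-size cost of dependent selection is the product of the excluded fraction, the memory and the Hessian dissimilarity. For cohorts drawn without replacement, it limits the total step of a round to order $C/(J\delta)$ rather than $1/L$. The gain is largest when participation is partial or the clients are similar, and when staleness is small compared with $J$.

The lower bounds concern Algorithm 1 with a constant step, not all federated algorithms. The instance of Theorem 3 has very large dimension. When $\delta J\log C>LC$, the upper and lower thresholds proved here differ by a factor of order at most $\log C$.

## VII. Appendix

We verify the table of Section III. The values of $\omega$ are immediate. In (6), normalize the $z_c$ to have mean squared norm one. For sampling with replacement, (6) is (2).

**Cohorts.** Every round that meets $[a,a+\ell)$ is independent of $\mathcal F_{(a-J)_+}$. Let $S_j$ be the sum of the first $j$ vectors in a uniform permutation. The sequence $S_j/(C-j)$ is a martingale [20]. For $n\le C/2$, Doob's inequality and (3) give
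$$\mathbb E\max_{j\le n}\|S_j\|^2\le\frac{4C^2}{(C-n)^2}\,\mathbb E\|S_n\|^2\le16n.$$
Any segment of a round splits into at most three segments of length at most $C/2$, each distributed as an initial segment. So a segment of length $n$ has expected squared maximum $O(n)$.

Cut $[a,a+\ell)$ at the round boundaries. The totals of the pieces are independent and centered, so Doob's inequality bounds their expected squared running maximum by $O(\ell)$. The expected squared maxima within the pieces also sum to $O(\ell)$. Hence $\kappa=O(1)$.

**Cool-down.** Extend the stationary process to negative times, and put $r=J/(C-J)\le1/2$. The variables
$$z_{c_t}+\frac1{C-J}\sum_{j=1}^Jz_{c_{t-j}}$$
are martingale differences. They and the $z_{c_t}$ have conditional second moments at most $3/2$.

Fix $\ell$ and condition on all selections before time $s$. For $a\ge s$, let $n(a)\le2\ell$ be the conditional root mean square of the maximal partial-sum norm in (6). Then $n(a)\le2J+n(a+J)$. By (2),
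$$n(a)\le\sqrt{6\ell}+r\max_{1\le j\le J}n(a-j)\qquad\text{for }a\ge s+J.$$
These two inequalities give $\sup_{a\ge s}n(a)\le4J+2\sqrt{6\ell}$. Iterating the second one $q=\lceil\log J/\log(1/r)\rceil$ times gives $n(a)\lesssim\sqrt\ell$ for $a\ge s+qJ$. Take $s=a-qJ$ and average over the selections at negative times. This proves (6) with $m=qJ$ and $\kappa=O(1)$.

**Markov chains.** Given $\mathcal F_{(a-m)_+}$, the law of $c_a$ is at most twice the uniform law. It therefore suffices to prove (6) in stationarity. Put $b=\lceil t_{\rm rel}\rceil$. If $\ell\le b$, the triangle inequality gives the bound $\ell^2\le b\ell$.

Otherwise, let $g$ be the mean-zero solution of $g-Pg=z$. In the root-mean-square norm, $\|g\|\le t_{\rm rel}$. We have
$$\sum_{t=a}^{a+j-1}z_{c_t}=g(c_a)-g(c_{a+j})+\sum_{t=a}^{a+j-1}\big[g(c_{t+1})-Pg(c_t)\big].$$
The terms in the last sum are martingale differences with second moment $\|g\|^2-\|Pg\|^2\le2\|g\|\,\|z\|\le2b$. Use this identity at the $O(\ell/b)$ multiples $j$ of $b$. The martingale contributes $O(b\ell)$ by (2). Each boundary term, and each stretch between consecutive multiples, contributes $O(b^2)$. The total is $O(b\ell)$, so $\kappa=O(1+t_{\rm rel})$.
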